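# Sharp Dimension Thresholds for Bayesian Covariance Structure Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing theory of spike and slab priors for Gaussian covariance graphs assumes that the dimension $p$ is smaller than the sample size $n$, whereas thresholding recovers the graph whenever $\log p=o(n)$. In this paper, we show that the restriction is a property of the posterior and not of the proofs. Let $p\asymp n^\beta$. Under the prior of Sung and Lee (2021), the posterior is consistent for graphs of bounded degree if $\beta<1$. For every $\beta>1$, there are covariance matrices with bounded degree, eigenvalues arbitrarily close to one and nonzero entries bounded away from zero for which the posterior probability of the true graph tends to zero. We then determine how much the prior must penalize an edge. For $1<\beta<2$, a penalty of order $p/n$ in log prior odds is necessary and sufficient at the level of exponents. Edges of size $n^{-a}$, $0<a<1/2$, can be recovered with a suitable edge probability if $\beta<2-2a$, and with no edge probability if $\beta>2-2a$. These thresholds are the same for all smooth slab and diagonal densities. We also obtain a posterior convergence rate under the spectral norm whose exponent is sharp. The failure is caused by integration over distant nuisance parameters, which can move the posterior of a single entry by almost $\sqrt p/n$.

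## 1 Introduction

A Gaussian covariance graph joins two variables when their covariance is nonzero. A Bayesian analysis assigns a posterior probability to each graph, and the first thing to ask of these probabilities is that they concentrate on the true graph. The question matters most when the number of variables $p$ exceeds the sample size $n$.

Frequentist methods handle this regime well. Thresholding the sample covariance matrix recovers the graph if $\log p=o(n)$ and the nonzero entries exceed a multiple of $\sqrt{\log p/n}$ (Rothman et al., 2009). For graphs of bounded degree, it also attains the minimax rate $\sqrt{\log p/n}$ under the spectral norm (Cai and Zhou, 2012).

On the Bayesian side, priors for covariance graphs were developed by Silva and Ghahramani (2009), Khare and Rajaratnam (2011) and Wang (2015). Lee, Jo and Lee (2021) and Lee et al. (2022) obtained Frobenius norm rates for shrinkage priors. Sung and Lee (2021), whose work is our starting point, used a point-mass spike and slab prior, proved a Frobenius norm rate, and computed graph probabilities by Laplace approximation. They did not study whether these probabilities concentrate on the true graph. All three rates require $p\log p=o(n)$. Guarantees for $p>n$ have been obtained by replacing the joint posterior with pairwise Bayes factors (Lee, Lin and Dunson, 2018) or with thresholded inverse-Wishart draws (Lee and Lee, 2021). To our knowledge, the behavior of the joint posterior for $p>n$ has been unknown.

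We determine its worst-case behavior over well-conditioned covariance matrices of bounded degree. With the edge probability $q\asymp\log p/p^2$ of Sung and Lee, the posterior is consistent below $p=n$ and inconsistent above it, in the sense of exponents. The counterexamples have no weak edges and no vertices of growing degree. Consistency is restored if $\log(1/q)$ is at least a multiple of $\log n+p\log^2n/n$ and the true edges are strong enough to pay this penalty. Thus the smallest detectable edge is about $\max(n^{-1/2},\sqrt p/n)$.

The mechanism is related to the incidental parameter problem of Neyman and Scott (1948). Integrated likelihoods are known to have biased scores when many strata share one parameter (Arellano and Bonhomme, 2009; De Bin et al., 2015). In fixed dimension, a bias term of the kind we find is the basis of moment matching priors (Ghosh and Liu, 2011). Here, however, the parameter is one entry in a graph of bounded degree, and its information per observation is bounded. We construct graphs in which this entry nevertheless collects a score bias of order $p^{1/2-\varepsilon}$. The inverse Fisher information then has large absolute row sums, a quantity that appears in the conditions of Ravikumar et al. (2011) for precision matrices.

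The proofs need control of the posterior for $n\ll p\ll n^2$. The concavity region $\Sigma\prec2S$ of Zwiernik et al. (2017) contains no positive definite matrix in this range. The Laplace expansions of Katsevich and Katsevich (2026) require fewer parameters than observations. We use instead a lower bound for the negative log likelihood by its tangent planes at points near the truth, together with the Prékopa–Leindler inequality.

Section 2 fixes the notation and the prior. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Prior and Parameter Space

### 2.1 Notations and Preliminaries

Let $\mathcal M$ be the space of real symmetric $p\times p$ matrices with $\langle A,B\rangle=\operatorname{tr}(AB)$. We write $\|\cdot\|_\infty$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the largest absolute entry, the spectral norm and the Frobenius norm. Gradients, and the distance $\operatorname{dist}$ to a set, refer to the Frobenius norm.

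A *structure* $Z$ is a set of unordered pairs of distinct indices, and $\#Z$ is its size. The subspace $\mathcal M_Z$ consists of the matrices whose off-diagonal entries vanish outside $Z$. We denote by $P_Z$ the orthogonal projection onto it and by $d\Sigma_Z$ the Lebesgue measure on its free entries. Put
$$\mathcal U(\tau)=\{\Sigma\in\mathcal M:1/\tau\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le\tau\}.$$

The rows $X_1,\dots,X_n$ of $\mathbf X_n$ are independent $N_p(0,\Sigma_0)$ vectors, and $S=\mathbf X_n^t\mathbf X_n/n$. The true structure $Z_0$ is the set of pairs at which $\Sigma_0$ is nonzero. Let $\mathcal C(d,\tau_0,b)$ be the set of $\Sigma_0\in\mathcal U(\tau_0)$ such that $Z_0$ has maximum degree at most $d$ and $|\sigma_{0,e}|\ge b$ for all $e\in Z_0$.

The quantities $p,q,b,\Sigma_0$ may depend on $n$. Posterior probabilities converge in $\mathbb P_0$-probability. Positive constants $c,C$ may change from line to line and depend only on quantities that are fixed in the statement concerned.

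### 2.2 Prior Setting

Let $q\in(0,1)$ and $\bar q=q/(1-q)$. We consider the prior
$$\pi(Z,d\Sigma)\propto\bar q^{\,\#Z}e^{-\psi_Z(\Sigma)}\,1(\Sigma\in\mathcal U(\tau))\,d\Sigma_Z,\qquad e^{-\psi_Z(\Sigma)}=\prod_{e\in Z}g(\sigma_e)\prod_{i=1}^ph(\sigma_{ii}).\tag{1}$$
Of the two assumptions below, the first is in force throughout. The second is used only where it is mentioned.

**(A1)** The number $\tau>1$ is fixed. The functions $g$ and $h$ are fixed, positive, twice continuously differentiable probability densities on $\mathbb R$ and $(0,\infty)$, respectively.

**(A2)** The density $g$ is real analytic in a neighborhood of zero.

The prior of Sung and Lee (2021) has $g=N(0,v^2)$, $h=\mathrm{Exp}(\lambda/2)$ and $q\asymp\log p/p^2$. For fixed $v,\lambda,\tau$, it satisfies both assumptions.

## 3 Posterior Asymptotics

### 3.1 Posterior

Write $\ell(\Sigma)=\log|\Sigma|+\operatorname{tr}(S\Sigma^{-1})$. Under (1),
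$$\pi(Z\mid\mathbf X_n)\propto\bar q^{\,\#Z}m(Z),\qquad m(Z)=\int_{\mathcal M_Z\cap\,\mathcal U(\tau)}e^{-n\ell(\Sigma)/2-\psi_Z(\Sigma)}\,d\Sigma_Z.\tag{2}$$
All our results concern this exact posterior. A maximizer of $\pi(Z\mid\mathbf X_n)$ is called a MAP structure.

### 3.2 Inconsistency in High Dimensions

Our main result shows that the Bayes factor in favor of a false edge can be exponentially large in a power of $n$.

**Theorem 3.1.** *Fix $1<\beta<2$, $0<\varepsilon<\beta-1$ and $1<\tau_0<\tau$. There is an integer $d$ such that the following statements hold for every sequence $p\ge n^\beta$, with $b=n^{-\varepsilon}$. Under (A2), they hold with a constant $b>0$.*

*(a) There are $\Sigma_0\in\mathcal C(d,\tau_0,b)$ and a pair $f\notin Z_0$ such that, with probability tending to one,*
$$m(Z_0\cup\{f\})/m(Z_0)\ge\exp(2n^{\beta-1-\varepsilon}).$$
*Hence, if $\log(1/q)\le n^{\beta-1-\varepsilon}$, then $\pi(Z_0\mid\mathbf X_n)\to0$, and the MAP structure is wrong with probability tending to one.*

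*(b) There is $\Sigma_0\in\mathcal C(d,\tau_0,b)$ such that*
$$\pi\big(\|\Sigma-\Sigma_0\|_\infty\le n^{\beta/2-1-\varepsilon}\mid Z_0,\mathbf X_n\big)\to0.$$

The first assertion of (a) does not involve $q$, so it also applies when $\bar q^{\,\#Z}$ in (1) is replaced by other weights. Part (b) shows that even knowing the graph does not give the posterior the accuracy of the sample covariances.

**Remark 3.1.** In practice, one often takes $\tau=\infty$. The matrix in (a) does not depend on $\tau$. For the same range of $q$, the untruncated posterior therefore satisfies $\pi(Z=Z_0,\ \Sigma\in\mathcal U(\tau')\mid\mathbf X_n)\to0$ for every fixed $\tau'>\tau_0$.

### 3.3 Consistency and Posterior Convergence Rate

Both exponents in Theorem 3.1 are sharp. Define
$$\rho_n=\sqrt{\frac{\log n}{n}}+\frac{\sqrt p\,\log n}{n},\qquad\Lambda_n=n\rho_n^2\asymp\log n+\frac{p\log^2n}{n}.$$

**Theorem 3.2.** *Fix $d$, $1<\tau_0<\tau$ and $\beta<2$, and let $p\le n^\beta$. There is a constant $M$ such that, if*
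$$M\Lambda_n\le\log(1/q)\le nb^2/M,$$
*then, uniformly over $\Sigma_0\in\mathcal C(d,\tau_0,b)$,*
$$\pi\big(Z=Z_0,\ \|\Sigma-\Sigma_0\|_2\le M\rho_n\mid\mathbf X_n\big)\to1.\tag{3}$$

The prior gives positive mass to all structures and does not use $d$. Below $p=n$, the original edge probability needs no modification.

**Theorem 3.3.** *Fix $d$ and $1<\tau_0<\tau$. Let $p\asymp n^\beta$ with $0<\beta<1$, and let $q\asymp\log p/p^2$. There is a constant $M$ such that (3) holds uniformly over $\mathcal C(d,\tau_0,b)$ whenever $b^2\ge M\log n/n$.*

In Theorem 3.3, $\rho_n\asymp\sqrt{\log p/n}$, so both the rate and the signal condition have the same order as for thresholding.

To combine the results, call the posterior *consistent at level $b$* if $\inf_{\mathcal C(d,\tau_0,b)}\mathbb E_0\,\pi(Z_0\mid\mathbf X_n)\to1$ for every $d$ and every $\tau_0\in(1,\tau)$.

**Corollary 3.1.** *Let $p\asymp n^\beta$ and $b=n^{-a}$, where $\beta>0$ and $0<a<1/2$.*

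*(a) If $q\asymp\log p/p^2$, the posterior is consistent at level $b$ for $\beta<1$, and is not for $\beta>1$.*

*(b) If $\log(1/q)\asymp n^s$ with $s>0$, it is consistent at level $b$ for $\beta-1<s<1-2a$, and is not for $s<\beta-1$ or $s>1-2a$.*

*(c) Some sequence $q$ gives consistency at level $b$ if $\beta<2-2a$. No sequence does if $\beta>2-2a$.*

### 3.4 Bias by Integration

We now identify the cause of Theorem 3.1. For any positive definite $\Sigma$, let $H_Z(\Sigma)$ be the operator $B\mapsto P_Z(\Sigma^{-1}B\Sigma^{-1})$ on $\mathcal M_Z$. It is twice the Fisher information. Given a positive definite $\Sigma\in\mathcal M_Z$ and a pair $f$, there is a unique $V\in\mathcal M_{Z\cup\{f\}}$ such that
$$\operatorname{tr}(\Sigma^{-1}V\Sigma^{-1}B)=B_f\quad\text{for all }B\in\mathcal M_{Z\cup\{f\}}.\tag{4}$$
This is the least favorable direction for $\sigma_f$. Define
$$\kappa(Z,\Sigma,f)=-\frac{d}{dt}\Big|_{t=0}\Big\{\psi_Z(\Sigma+tV)+\log\det H_Z(\Sigma+tV)\Big\}.\tag{5}$$

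**Theorem 3.4.** *Fix $d$, $1<\tau_0<\tau$ and $\beta<2$. Let $p\le n^\beta$, let $\Sigma_0\in\mathcal C(d,\tau_0,0)$, and let $f$ be a nonrandom pair. Then $\kappa=\kappa(Z_0,\Sigma_0,f)$ satisfies $|\kappa|\le C\sqrt p$, and the following hold.*

*(a) If $f\in Z_0$, then for every $M_n\to\infty$,*
$$\pi\big(|\sigma_f-\sigma_{0,f}-2\kappa/n|>M_n(n^{-1/2}+\rho_n^2)\mid Z_0,\mathbf X_n\big)\to0.$$

*(b) If $f\notin Z_0$ and $|\kappa|/(\sqrt n+\Lambda_n)\to\infty$, then with probability tending to one,*
$$\log\{m(Z_0\cup\{f\})/m(Z_0)\}\ge c\kappa^2/n-2\log n.$$

One might expect $\kappa$ to be bounded when the degree and the condition number are bounded. In fact, the bound $C\sqrt p$ is nearly attained, whatever $g$ and $h$ are.

**Theorem 3.5.** *Fix $\varepsilon>0$ and $\tau_0>1$. There are $d$ and $c>0$ such that, for all large $p$, some $\Sigma_0\in\mathcal C(d,\tau_0,cp^{-\varepsilon})$ and some pair $f$ satisfy*
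$$|\kappa(Z_0,\Sigma_0,f)|\ge cp^{1/2-\varepsilon}.$$
*One may require either $f\in Z_0$ or $f\notin Z_0$. Under (A2), one may also require $\Sigma_0\in\mathcal C(d,\tau_0,c)$.*

## 4 Discussion

A sparsity prior is usually calibrated against multiplicity, which costs a multiple of $\log p$ per edge. For covariance graphs there is a second cost, of order $\kappa^2/n$, which arises when the other entries are integrated out. We have shown that its worst-case size is $p/n$ at the level of exponents. It overtakes multiplicity at $p=n$, so the assumption $\beta<1$ of Sung and Lee (2021) marks a real boundary for their prior. Computing (2) more accurately cannot remove this boundary.

The negative results are worst-case statements. The degree $d$ does not depend on $n$ or $p$, but it is very large in our construction and grows as $\varepsilon\to0$. We make no claim of failure for banded matrices. We also do not prove failure of the median probability model or of the Laplace-approximated probabilities. The boundary cases of Corollary 3.1 remain open, as does the case of constant $b$ with $\beta\ge2$ and $\log(1/q)=n^{1-o(1)}$.

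Formula (5) suggests a prior with density proportional to $\det H_Z$, the square of the Jeffreys density, for which the leading bias vanishes. Such a prior is not of the form (1), and we have not analyzed it.

## Appendix A. Proofs of Theorems 3.2 and 3.3

In Appendices A, B and D, we assume $p\le n^\beta$ with $\beta<2$, and write $\rho=\rho_n$ and $\Lambda=\Lambda_n$. Let $Z_1$ be $Z_0$, or $Z_0\cup\{f\}$ for a nonrandom $f$. Abbreviate $\mathcal M_{Z_i}$ and $P_{Z_i}$ by $\mathcal M_i$ and $P_i$. Put
$$\Omega=\Sigma_0^{-1},\quad E=S-\Sigma_0,\quad\langle A,B\rangle_0=\operatorname{tr}(\Omega A\Omega B),\quad\psi=\psi_{Z_0},\quad U=\tfrac n2\ell+\psi.$$
The norm $\|\cdot\|_0$ is within a factor $\tau_0$ of $\|\cdot\|_F$. Let $\Pi$ be the $\langle\cdot,\cdot\rangle_0$-orthogonal projection onto $\mathcal M_0$. For a large constant $C_0$, set
$$r=C_0\sqrt{\log n/n},\qquad\delta=\sqrt p\,r^2,\qquad\mathcal B=\{y\in\mathcal M_0:\|y-\Sigma_0\|_2\le r\}.$$
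Then $r+\delta\asymp\rho\to0$, and $\mathcal B\subset\mathcal U(\tau)$ for large $n$. On $\mathcal U(2\tau)$, the Hessian of $\psi$ is bounded and $\|\nabla\psi\|_F\le C\sqrt p\le Cn\delta$.

We always write $Y=y-\Sigma_0$, and we put
$$Q(Y)=\Omega Y\Omega(Y-E)\Omega+\Omega(Y-E)\Omega Y\Omega.$$
Let $\gamma$ be the Gaussian probability measure on $\mathcal M_0$ with density proportional to $e^{-U_\gamma}$, where $U_\gamma(y)=\frac n4\|Y-\Pi E\|_0^2$. For $x,y\in\mathcal M_0$,
$$U_\gamma(x)=U_\gamma(y)+\tfrac n2\langle Y-E,x-y\rangle_0+\tfrac n4\|x-y\|_0^2.\tag{A.1}$$
The next two lemmas are proved in Appendix D.

**Lemma A.1.** *With probability tending to one, uniformly in $\Sigma_0$, the following hold.*

*(i) $\gamma(\mathcal B)\ge3/4$ and $\|S\|_2\le Cn$.*

*(ii) For all $y\in\mathcal B$,*
$$\|\nabla\ell(y)\|_\infty\le C\rho,\qquad\|P_1Q(Y)\|_F\le C\delta,$$
$$\|P_1\{\nabla\ell(y)-\Omega(Y-E)\Omega+Q(Y)\}\|_F\le C\delta\rho.$$

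*(iii) For each fixed $M$, all $x\in\mathcal M_1$ with $\operatorname{dist}(x,\mathcal B)\le M\rho$, and all $B,B'\in\mathcal M_1$,*
$$|\nabla^2\ell(x)[B,B']-\langle B,B'\rangle_0|\le C_M\,\rho\|B\|_F\|B'\|_F.$$

*(iv) For all $k\ge0$, all $y\in\mathcal B$, and all $\Sigma\in\mathcal U(2\tau)$ that are nonzero at no more than $k$ pairs outside $Z_0$,*
$$\ell(\Sigma)\ge\ell(y)+\langle\nabla\ell(y),\Sigma-y\rangle+c\|\Sigma-y\|_F^2-Ck\log n/n.$$

**Lemma A.2.** *Let $0<s<1$ and $\gamma(\mathcal A)\ge1/2$. Let $R$ be bounded and measurable on $\mathcal A$, and let $u:\mathcal M_0\to[-\infty,\infty)$ be measurable. Suppose that*
$$u(x)\le R(y)+(1-s)\tfrac n4\|x-y\|_0^2\quad\text{for all }x\in\mathcal M_0,\ y\in\mathcal A.$$
*Then $\int e^u\,d\gamma\le2^{1/s}\int_{\mathcal A}e^R\,d\gamma$.*

We work on the event of Lemma A.1. The following bound compares integrals of dimension of order $p$ without losing a factor $e^{Cp}$.

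**Lemma A.3.** *Let $\mathcal A\subset\mathcal B$ satisfy $\gamma(\mathcal A)\ge1/2$. Let $F\in\mathcal M$ be supported on $k\ge0$ pairs outside $Z_0$. Then*
$$\int_{\{x\in\mathcal M_0:\,x+F\in\mathcal U(2\tau)\}}\exp\big\{-U(x+F)+cn\operatorname{dist}(x,\mathcal A)^2+cn\|F\|_F^2\big\}\,dx\le e^{C(k+1)\Lambda}m(Z_0).$$

**Proof.** For $y\in\mathcal A$, Lemma A.1(ii) gives
$$\langle\nabla\ell(y),x-y\rangle\ge\langle Y-E,x-y\rangle_0-C\delta\|x-y\|_F,\qquad\langle\nabla\ell(y),F\rangle\ge-C\rho\sqrt k\,\|F\|_F.$$
Insert these bounds in Lemma A.1(iv) and use the bound on $\nabla\psi$. Absorbing the linear error terms into the quadratic term, we obtain
$$U(x+F)\ge U(y)+\tfrac n2\langle Y-E,x-y\rangle_0+2cn\big(\|x-y\|_F^2+\|F\|_F^2\big)-C(k+1)\Lambda.$$
Subtract this from (A.1). Lemma A.2 then applies with a small constant $s$, with $R=U_\gamma-U$, and with
$$u(x)=U_\gamma(x)-U(x+F)+cn\operatorname{dist}(x,\mathcal A)^2+cn\|F\|_F^2-C(k+1)\Lambda$$
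on the domain of integration and $u=-\infty$ elsewhere. The normalizing constant of $\gamma$ cancels, and $\int_{\mathcal A}e^{-U}\le m(Z_0)$. ∎

Taking $k=0$, we find that for a large constant $M$,
$$\pi\big(\operatorname{dist}(\Sigma,\mathcal A)>M\rho\mid Z_0,\mathbf X_n\big)\le e^{-\Lambda}.\tag{A.2}$$
With $\mathcal A=\mathcal B$, this gives the spectral norm bound in (3) conditionally on $Z_0$. For both theorems, it remains to prove that $\pi(Z_0\mid\mathbf X_n)\to1$.

**Proof of Theorem 3.2.** Suppose $Z$ omits $j$ true edges and contains $k$ false edges, where $j+k\ge1$. Write a matrix in $\mathcal M_Z\cap\mathcal U(\tau)$ as $x+F$, where $x\in\mathcal M_0$ vanishes on the omitted edges and $F$ is supported on the false edges.

Replace the $j$ zero entries by arbitrary numbers in $[-n^{-3},n^{-3}]$. The matrix stays in $\mathcal U(2\tau)$. On that set $\|\nabla U\|_\infty\le Cn^2$, so $U$ changes by at most $Cj$. Averaging over the replacements gives
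$$m(Z)\le n^{Cj}\int\prod_{e\in Z\setminus Z_0}g(F_e)\Big(\int e^{-U(x+F)}dx\Big)dF.\tag{A.3}$$
The inner integral is over $x\in\mathcal M_0$ with $x+F\in\mathcal U(2\tau)$ and $|x_e|\le n^{-3}$ on the omitted edges. The inequality remains true if the same restriction on $F$ is imposed on both sides.

For large $M$, we have $b\ge2(r+n^{-3})$, so these $x$ satisfy $\operatorname{dist}(x,\mathcal B)^2\ge jb^2/2$. By Lemma A.3, the part of $m(Z)$ coming from $\|F\|_F^2\ge t$ is at most
$$m(Z_0)\exp\{C(j+k)\Lambda-cn(jb^2+t)\},\qquad t\ge0.\tag{A.4}$$
There are at most $n^{4(j+k)}$ structures with given $j$ and $k$. Since $q\le\bar q\le2q$ and $\Lambda\ge\log n$, taking $t=0$ yields
$$\sum_{Z\ne Z_0}\frac{\pi(Z\mid\mathbf X_n)}{\pi(Z_0\mid\mathbf X_n)}\le\sum_{j+k\ge1}\big(qe^{C\Lambda}\big)^k\big(q^{-1}e^{C\Lambda-cnb^2}\big)^j.$$
If $M$ is large, both bases are at most $1/n$, and the sum tends to zero. ∎

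**Proof of Theorem 3.3.** Now $\Lambda\asymp\log n$ and $\log(1/q)\le C\log n$. With probability tending to one, we also have $\|E\|_2\le C\sqrt{p/n}$ (Vershynin, 2018, Chapter 4). The bounds (A.3) and (A.4) still hold. We measure all posterior masses relative to that of $Z_0$.

*Step 1: many false edges.* Let $k_n=n^{(1+\beta)/2}$. A likelihood ratio has mean one, so $\mathbb E_0[e^{n\ell(\Sigma_0)/2}m(Z)]\le1$. The sum of $\bar q^{\,\#Z}e^{n\ell(\Sigma_0)/2}m(Z)$ over structures with $k>k_n$ therefore has expectation at most
$$2^{dp}\sum_{k>k_n}(p^2\bar q)^k/k!\le e^{-k_n}.$$
The corresponding term for $Z_0$ is at least $e^{-Cp\log n}$, as is seen by integrating over a cube of side $n^{-3}$ around $\Sigma_0$. Since $p\log n=o(k_n)$, these structures are negligible.

*Step 2: reduction to small $F$.* For large constants $M_1$ and $M$, (A.4) shows that the contribution of $\|F\|_F^2\ge M_1k\log n/n$ is negligible. For any fixed $\zeta>0$, it also shows that structures with $j>\zeta k$ are negligible if $M$ is large.

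For $j\le\zeta k$, consider the factor $n^{Cj}$ in (A.3), the factor $\bar q^{-j}$, and the sum over the omitted edges. Together they contribute at most $2n^{k/4}$ if $\zeta$ is small. It is thus enough to prove that
$$\sum_{1\le k\le k_n}\ \sum_{\#K=k}(Cn^{1/4}\bar q)^k\int_{\mathcal F_K}\frac{I(F)}{m(Z_0)}\,dF\to0.\tag{A.5}$$
Here $K$ runs over sets of false edges, and $\mathcal F_K$ is the set of $F$ supported on $K$ with $\|F\|_F^2\le M_1k\log n/n$. The quantity $I(F)$ is the integral of $e^{-U(x+F)}$ over $x\in\mathcal M_0$ with $x+F\in\mathcal U(2\tau)$.

*Step 3: a sharper comparison.* By Lemma A.3, the part of $I(F)$ with $\operatorname{dist}(x,\mathcal B)^2>M_2k\log n/n$ is at most $m(Z_0)$ for a large constant $M_2$. Take any other $x$ and any $y\in\mathcal B$, and put $\Delta=x+F-y$.

The matrices $Y,\Delta,E$ all have spectral norm $O(n^{-c})$. Hence the Hessian of $\ell$ between $y$ and $x+F$, as a quadratic form on $\mathcal M$, is $(1+O(n^{-c}))\|\cdot\|_0^2$. Also, $\nabla\ell(y)=y^{-1}(Y-E)y^{-1}$ differs from $\Omega(Y-E)\Omega$ by $O(rn^{-c})$ in each entry. Using this for $F$ and Lemma A.1(ii) for $x-y$, we get
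$$U(x+F)\ge U(y)+\tfrac n2\langle Y-E,\Delta\rangle_0+\tfrac n4(1-Cn^{-c})\|\Delta\|_0^2-Cn(\delta+rn^{-c}\sqrt k)\|\Delta\|_F.$$

Let $x'=x+\Pi F$ and $F^\perp=F-\Pi F$. The decomposition $\Delta=(x'-y)+F^\perp$ is orthogonal for $\langle\cdot,\cdot\rangle_0$. We have $n\|F^\perp\|_0^2\le Ck\log n$ and $n(\delta+rn^{-c}\sqrt k)^2=o(k/\log n)$. Consequently, for large $n$,
$$U(x+F)\ge U(y)+\tfrac n2\langle Y-E,x'-y\rangle_0+\tfrac n8\|x'-y\|_0^2-\log L_F-k,$$
where $\log L_F=\frac n2\langle E,F^\perp\rangle_0-\frac n4\|F^\perp\|_0^2$. Apply (A.1) and Lemma A.2 in the variable $x'$, with $s=1/2$ and $\mathcal A=\mathcal B$. This gives $I(F)\le C^km(Z_0)(1+L_F)$.

If $\lambda_i$ are the eigenvalues of $\Omega F^\perp$, then
$$\mathbb E_0L_F=\prod_i(1-\lambda_i)^{-n/2}e^{-n\lambda_i/2-n\lambda_i^2/4}\le e^{Cn\|F\|_F^3}\le e^k.$$
The volume of $\mathcal F_K$ is at most $(C\log n/n)^{k/2}$. So the left side of (A.5) is bounded by a random variable with expectation at most
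$$\sum_{k\ge1}\big(Cp^2\bar q\,n^{-1/4}\sqrt{\log n}\big)^k\to0.$$
Markov's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 3.4

Let $Z_1=Z_0\cup\{f\}$. By (4), $V$ represents the functional $B\mapsto B_f$ on $\mathcal M_1$, so $V_f=\|V\|_0^2\asymp1$.

Put $N=\Omega V\Omega$. The derivative of $H=H_{Z_0}$ in the direction $V$ is
$$\dot H:B\mapsto-P_0(NB\Omega+\Omega BN).$$
For coordinate vectors $e_i,e_j$, we have $\|Ne_ie_j^t\Omega\|_F\le C\|Ne_i\|$, and each $i$ has at most $d$ neighbors. The Hilbert–Schmidt norm of $\dot H$ is therefore at most $C\|N\|_F\le C$. Since $H^{-1}$ is bounded and $\dim\mathcal M_0\le Cp$,
$$|\operatorname{tr}(H^{-1}\dot H)|\le C\sqrt p.\tag{B.1}$$
Together with $\|\nabla\psi\|_F\le C\sqrt p$, this proves $|\kappa|\le C\sqrt p$.

Let $T(A,B,B')=\operatorname{tr}(\Omega A\Omega B\Omega B')$, and let $(B_i)$ be a $\langle\cdot,\cdot\rangle_0$-orthonormal basis of $\mathcal M_0$. Differentiating the Gram determinant in this basis gives
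$$\kappa=\mu-\langle\nabla\psi(\Sigma_0),V\rangle,\qquad\mu=2\sum_iT(V,B_i,B_i).\tag{B.2}$$

**Lemma B.1.** *Draw the data from $\mathbb P_0$ and then $y$ from $\gamma$. Under this joint law,*
$$\tfrac n2\langle E,V\rangle_0+\tfrac n2\langle Q(Y),V\rangle-\mu=O_p(\sqrt n).$$

**Proof.** Let $E_l=X_lX_l^t-\Sigma_0$. Its covariance operator with respect to $\langle\cdot,\cdot\rangle_0$ is twice the identity on $\mathcal M$. In particular, the first term is centered and has variance $O(n)$.

Let $\xi_l$ be independent centered Gaussian elements of $\mathcal M_0$, independent of the data, with covariance twice the identity on $\mathcal M_0$ for the same inner product. We may write $Y=n^{-1}\sum_lY_l$ with $Y_l=\Pi E_l+\xi_l$. Put $Y_l'=Y_l-E_l$. Then
$$\tfrac n2\langle Q(Y),V\rangle=n^{-1}\sum_{l,l'}T(V,Y_l,Y'_{l'}).$$
The matrices $\Pi E_l$, $E_l-\Pi E_l$ and $\xi_l$ are uncorrelated. Hence the mean of this expression is $\mathbb E\,T(V,\xi_1,\xi_1)=\mu$. Its variance is at most
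$$Cn^{-1}\mathbb E\,T(V,Y_1,Y_1')^2+C\,\mathbb E\,T(V,Y_1,Y_2')^2.$$

The entries of $Y_1$ have bounded subexponential norms, and $\|Y_1\|_2\le(d+1)\|Y_1\|_\infty$. Thus every fixed $L^k$ norm of $\|Y_1\|_2$ is $O(\log n)$. Since $Y_2'$ is independent of $Y_1$ and has covariance twice the identity, the second expectation is $O(\log^2n)$.

For the first, put $z=\Omega X_1$. Then
$$|T(V,Y_1,Y_1')|\le|T(V,Y_1,Y_1+\Sigma_0)|+|z^tV\Omega Y_1z|\le C\|Y_1\|_2\big\{\sqrt p\,(1+\|Y_1\|_2)+\|Vz\|\|z\|\big\}.$$
By Hölder's inequality, the second moment is $O(p\log^4n)$. The variance is therefore $O(p\log^4n/n+\log^2n)=o(n)$. ∎

**Proof of Theorem 3.4.** Let $a_n\to\infty$ and $w_n=\sqrt n+\Lambda$. Let $\mathcal A$ be the set of $y\in\mathcal B$ for which the expression in Lemma B.1 is at most $a_n\sqrt n$ in absolute value. With probability tending to one, $\gamma(\mathcal A)\ge1/2$.

For $y\in\mathcal A$, we have $\|\nabla\psi(y)-\nabla\psi(\Sigma_0)\|_F\le C\sqrt p\,r\le C\Lambda$. Lemma A.1(ii), (4) and (B.2) then give
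$$\langle\nabla U(y),V\rangle=\tfrac n2Y_f-\kappa+O(a_nw_n).$$
Integrating the Hessian along a segment and using Lemma A.1(iii), we extend this to
$$\langle\nabla U(x),V\rangle=\tfrac n2(x_f-\sigma_{0,f})-\kappa+O(a_nw_n),\tag{B.3}$$
uniformly over $x\in\mathcal M_1$ with $\operatorname{dist}(x,\mathcal A)\le M'\rho$, for any fixed $M'$. All such $x$ lie in $\mathcal U(\tau)$ for large $n$. By (A.2), the set $\mathcal T=\{x\in\mathcal M_0:\operatorname{dist}(x,\mathcal A)\le M\rho\}$ has posterior probability tending to one given $Z_0$.

(a) Here $V\in\mathcal M_0$. Let $\mathcal T_\pm$ be the subset of $\mathcal T$ on which
$$\pm\{\tfrac n2(x_f-\sigma_{0,f})-\kappa\}>a_n^2w_n.$$
By (B.3), translating a point of $\mathcal T_\pm$ by $\mp V/\sqrt n$ decreases $U$ by at least $a_n^2/2$ for large $n$. Translation preserves Lebesgue measure, so $\pi(\mathcal T_\pm\mid Z_0,\mathbf X_n)\le e^{-a_n^2/2}$. Take $a_n^2=M_n/2$.

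(b) Choose $a_n$ so that $a_nw_n=o(|\kappa|)$. Put $t_*=2\kappa/(nV_f)$, which is $O(\rho)$. For $x\in\mathcal T$ we have $x_f=\sigma_{0,f}=0$. If $|t-t_*|\le1/n$, then (B.3) gives
$$U(x+tV)-U(x)=\tfrac n4V_ft^2-\kappa t+o(|\kappa t|)=-(1+o(1))\frac{\kappa^2}{nV_f}.$$
The map $(x,t)\mapsto x+tV$ is a linear bijection from $\mathcal M_0\times\mathbb R$ to $\mathcal M_1$ with Jacobian $V_f\asymp1$. Also $g(tV_f)\ge c$. Integrating over these $(x,t)$, we get
$$m(Z_1)\ge cn^{-1}e^{c\kappa^2/n}m(Z_0).\qquad∎$$

## Appendix C. Proofs of Theorem 3.5, Theorem 3.1 and Corollary 3.1

**Proof of Theorem 3.5.** We build a tree along which the least favorable direction spreads from one pair to $D$ pairs at each level. The loss in Frobenius norm per level does not depend on $D$. The branching uses a Hadamard pattern, the classical example of a mask with large Schur multiplier norm (Bennett, 1977).

Fix $\theta>0$ with $\theta\le1/700$ and $8\theta\le1-1/\tau_0$. Let $\alpha\in(0,1)$ be the harmonic measure at $0$ of the slit $[1/4,1/2]$ in the slit unit disc. Choose a power of two $D$ with
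$$D^{\varepsilon}\ge\theta^{-3/\alpha}.\tag{C.1}$$
Let $L$ be the largest integer with $10D^L\le p$. Constants below may depend on $D$ and $\theta$, but not on $L$.

*Step 1: a covariance matrix.* Take $D$ nonconstant columns of the Sylvester–Hadamard matrix of order $2D$. They form a $2D\times D$ sign matrix $(\chi_{ij})$ with orthogonal columns, each containing exactly $D$ plus signs.

Consider the rooted $D$-ary tree of depth $L$, and denote the children of a node $u$ by $u1,\dots,uD$. We attach variables to the nodes as follows.

- Every node $u$ has two variables $a_u,c_u$.
- Every internal node also has variables $x_{u,1},\dots,x_{u,2D}$.
- Every leaf also has variables $y_u,w_u$.

This uses at most $10D^L$ variables. The remaining variables are left isolated.

Let $A$ be the symmetric matrix whose nonzero entries are
$$A(a_u,x_{u,i})=D^{-1/2},\qquad A(x_{u,i},a_{uj})=\chi_{ij}D^{-1/2},\qquad A(c_u,c_{uj})=D^{-1/2}$$
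for internal nodes $u$, and $A(a_u,y_u)=A(c_u,y_u)=1$ for leaves $u$. The first, second and fourth families each consist of disjoint blocks of norm $\sqrt2$. The third is a sum of two families of disjoint stars of norm one. Hence $\|A\|_2\le2+3\sqrt2<7$. Set $\Sigma_*=I+\theta A$.

*Step 2: the direction.* Define the following layers of pairs, where $|u|$ is the depth of $u$:
$$\mathcal K_{2l}=\{\{a_u,c_u\}:|u|=l\},\qquad\mathcal K_{2l+1}=\{\{x_{u,i},c_{uj}\}:|u|=l,\ \chi_{ij}=1\}.$$
Their sizes are $D^l$ and $D^{l+2}$. Let $\mathcal K=\mathcal K_0\cup\dots\cup\mathcal K_{2L}$, and let $f$ be the single pair in $\mathcal K_0$. The matrix $A$ vanishes on $\mathcal K$.

For $\nu=(\nu_0,\dots,\nu_{2L})$, let $N$ be the symmetric matrix equal to $N_k=\nu_k/\sqrt{\#\mathcal K_k}$ on $\mathcal K_k$ and to zero elsewhere. Put $V=\Sigma_*N\Sigma_*$. In the computation of $V$ on $\mathcal K$, distinct pairs interact in only two ways:

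- The pair $\{a_u,c_u\}$ interacts with each of the $D^2$ pairs $\{x_{u,i},c_{uj}\}\in\mathcal K$, with weight $\theta^2/D$.
- The pair $\{a_{uj},c_{uj}\}$ interacts with each of the $D$ pairs $\{x_{u,i},c_{uj}\}\in\mathcal K$, with weight $\theta/\sqrt D$.

The values of $V$ on $\mathcal K_{2l}$ and $\mathcal K_{2l+1}$ are therefore, respectively,
$$N_{2l}+\theta^2DN_{2l+1}+\theta\sqrt D\,N_{2l-1}\qquad\text{and}\qquad N_{2l+1}+\frac{\theta^2}{D}N_{2l}+\frac{\theta}{\sqrt D}N_{2l+2},$$
where $N_{-1}=N_{2L+1}=0$. Equivalently, $V=(J\nu)_k/\sqrt{\#\mathcal K_k}$ on $\mathcal K_k$. Here $J$ is the symmetric tridiagonal matrix with unit diagonal and off-diagonal entries $\theta^2,\theta,\dots,\theta^2,\theta$. It is positive definite.

Choose $\nu$ proportional to the first column of $J^{-1}$, with $\nu_0=1/2$. Then $V$ vanishes on $\mathcal K\setminus\{f\}$. Let $J'$ be $J$ without its first row and column. By Cramer's rule and Hadamard's inequality $\det J'\le1$,
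$$\nu_{2L}=\frac{\theta^{3L}}{2\det J'}\ge\frac{\theta^{3L}}2.\tag{C.2}$$

*Step 3: two structures.* Let $Z$ consist of the pairs outside $\mathcal K$ at which $A$ or $V$ is nonzero. If $f$ is required to be a true edge, add it to $Z$. Let $Z'$ be $Z$ together with the pairs $\{a_u,w_u\}$ and $\{c_u,w_u\}$ for all leaves $u$. Each row of $\Sigma_*$ and of $N$ has at most $4D+1$ nonzero entries. So the degree of $Z'\cup\{f\}$ is at most $d=2(4D+1)^3$.

We have $V\in\mathcal M_{Z\cup\{f\}}$. The matrix $\Sigma_*^{-1}V\Sigma_*^{-1}=N$ vanishes on the diagonal and on $Z'\setminus\{f\}$, and equals $1/2$ at $f$. Hence the same matrix $V$ solves (4) at $\Sigma_*$ for both $Z$ and $Z'$. Since $V$ vanishes on $Z'\setminus Z$, the prior terms in (5) coincide for the two structures.

Along $\Sigma_*+tV$, each $w_u$ has unit variance and is uncorrelated with the other variables. Consequently $H_{Z'}$ is block diagonal. One block is $H_Z$. The others are the $2\times2$ submatrices of $(\Sigma_*+tV)^{-1}$ indexed by $\{a_u,c_u\}$, one for each leaf. Write $\Sigma_*^{-1}=(\omega_{ij})$. The derivative of $(\Sigma_*+tV)^{-1}$ at zero is $-N$, so
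$$\kappa(Z,\Sigma_*,f)-\kappa(Z',\Sigma_*,f)=\sum_{|u|=L}\frac{2\,\omega_{a_uc_u}N_{2L}}{\omega_{a_ua_u}\omega_{c_uc_u}-\omega_{a_uc_u}^2}.$$

The denominators lie in $(0,2]$. At a leaf, $A(a_u,c_u)=0$ and $A^2(a_u,c_u)=1$. The Neumann series thus gives
$$\omega_{a_uc_u}\ge\theta^2-\frac{(7\theta)^3}{1-7\theta}\ge\frac{\theta^2}2.$$
By (C.2), the sum is at least $\theta^{3L+2}D^{L/2}/4$. One of the two structures, which we call $Z_0$, therefore satisfies
$$|\kappa(Z_0,\Sigma_*,f)|\ge c\,\theta^{3L}\sqrt p.\tag{C.3}$$

*Step 4: making every edge nonzero.* Let $B$ be the adjacency matrix of the edges of $Z_0$ at which $A$ vanishes. For a constant $0<\eta\le\theta/d$, set
$$\Sigma(z)=\Sigma_*+z\eta B,\qquad\kappa(z)=\kappa(Z_0,\Sigma(z),f).$$
For complex $|z|\le1$, we have $\|\Sigma(z)-I\|_2\le8\theta$. For real $z\in(0,1]$, the structure of $\Sigma(z)$ is exactly $Z_0$, and $\Sigma(z)\in\mathcal C(d,\tau_0,z\eta)$.

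On the complexified spaces, $H_{Z_0}(\Sigma(z))$ and $H_{Z_0\cup\{f\}}(\Sigma(z))$ are within $1/2$ of the identity in operator norm. So the solution $V(z)$ of (4) is holomorphic on the disc, with $\|V(z)\|_F\le C$. The determinant term in (5) is also holomorphic. It is bounded by $C\sqrt p$, since the proof of (B.1) applies without change. The other term is $-\operatorname{tr}\{\nabla\psi_{Z_0}(\Sigma(z))V(z)\}$. The gradient here has $O(p)$ nonzero entries, which are bounded and depend on $z$ only through $(\log g)'(z\eta)$.

Under (A1), Cauchy's estimates now show that $\kappa$ is $C\sqrt p$-Lipschitz on $[0,1/2]$. Take $z=c'\theta^{3L}$ with $c'$ small. Then $|\kappa(z)|\ge c\theta^{3L}\sqrt p$ by (C.3), and $\theta^{3L}\ge p^{-\varepsilon}$ by (C.1). This proves the first assertion with $\Sigma_0=\Sigma(z)$.

Under (A2), choose $\eta$ so small that $(\log g)'$ is holomorphic on a neighborhood of the closed disc of radius $\eta$. Then $\kappa$ is holomorphic and bounded by $C\sqrt p$ on the unit disc. The two-constants theorem (Ransford, 1995, Section 4.3) gives
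$$|\kappa(0)|\le\Big(\max_{z\in[1/4,1/2]}|\kappa(z)|\Big)^\alpha(C\sqrt p)^{1-\alpha}.$$
By (C.3) and (C.1), some $z\in[1/4,1/2]$ satisfies $|\kappa(z)|\ge c\theta^{3L/\alpha}\sqrt p\ge cp^{1/2-\varepsilon}$. All nonzero entries of $\Sigma(z)$ are at least $\eta/4$ in absolute value. ∎

**Proof of Theorem 3.1.** It is enough to treat $p=\lfloor n^\beta\rfloor$. Indeed, further variables may be added as isolated vertices with unit variance. The likelihood, the prior and the spectral constraint factor over connected components, so neither quantity in the theorem changes.

Choose $\varepsilon'>0$ with $2\beta\varepsilon'<\min(\varepsilon,2-\beta)$, and apply Theorem 3.5 with $\varepsilon'$. The signal condition holds for large $n$, and $|\kappa|\ge cn^{\beta/2-\beta\varepsilon'}$. This exponent exceeds both $1/2$ and $\beta-1$, so $|\kappa|/(\sqrt n+\Lambda)\to\infty$. Moreover, $\kappa^2/n\gg n^{\beta-1-\varepsilon}$ and $|\kappa|/n\gg n^{\beta/2-1-\varepsilon}$.

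Part (a) follows from Theorem 3.4(b) with $f\notin Z_0$, and from $\bar q\ge q$. Part (b) follows from Theorem 3.4(a) with $f\in Z_0$ and a slowly growing $M_n$. ∎

**Proof of Corollary 3.1.** The positive assertions follow from Theorems 3.2 and 3.3.

For the negative assertions, first take $\Sigma_0=I+b(e_1e_2^t+e_2e_1^t)$. The ratio $m(Z_0)/m(\emptyset)$ involves only two variables, so we may compute it with $p=2$. Markov's inequality gives $m(Z_0)=O_p(1)e^{-n\ell(\Sigma_0)/2}$. Integration over a small square gives $m(\emptyset)\ge n^{-C}e^{-n\ell(I)/2}$ with probability tending to one. Finally, $n\{\ell(I)-\ell(\Sigma_0)\}=O_p(nb^2)$. Hence consistency fails along any subsequence on which $\log(1/q)\gg n^{1-2a}$.

By Theorem 3.1, consistency also fails along any subsequence on which $\log(1/q)\le n^{s'}$ for a fixed $s'$ with $0<s'<\min(\beta-1,1)$. To see this, use an exponent in $(1+s',\min(\beta,2))$ and a sufficiently small $\varepsilon<a$.

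These two facts give (a) and (b). If $\beta>2-2a$, we can choose $s'>1-2a$, and every sequence $q$ has a subsequence of one of the two kinds. This gives (c). ∎

## Appendix D. Proof of auxiliary results

**Proof of Lemma A.1.** We use two standard Gaussian bounds (Vershynin, 2018, Chapters 4 and 6). With probability tending to one, $\|\mathbf X_n\|_2\le C(\sqrt n+\sqrt p)$. For fixed $B\in\mathcal M$ and $t>0$, with probability at least $1-2e^{-t}$,
$$|\langle E,B\rangle|\le C\big(\|B\|_F\sqrt{t/n}+\|B\|_2\,t/n\big).\tag{D.1}$$

We also need a uniform version of (D.1). Let $1\le k\le p^2$. Suppose a family of matrices is a union of at most $n^{Ck}$ images of subsets of $[-C,C]^{Ck}$ under $n^C$-Lipschitz maps. It has an $n^{-10}$-net of size $n^{C'k}$. By a union bound, outside a further event of probability $n^{-k}$, every member satisfies
$$|\langle E,B\rangle|\le C\big(\|B\|_F\sqrt{k\log n/n}+\|B\|_2\,k\log n/n\big)+n^{-2}.\tag{D.2}$$

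*Part (i).* Each entry of $\Pi E$ has the form $\langle E,B\rangle$ with $\|B\|_F\le C$. Under $\gamma$, each entry of $Y-\Pi E$ is centered normal with variance at most $C/n$. Since $\|Y\|_2\le(d+1)\|Y\|_\infty$, a union bound gives $\gamma(\mathcal B)\ge3/4$ for large $C_0$. The bound on $S$ follows from that on $\mathbf X_n$.

*A bound on the sparse subspace.* Put
$$\Xi_x=\mathbf X_nx^{-1}/\sqrt n,\qquad\Xi=\Xi_{\Sigma_0},\qquad W=\Omega E\Omega=\Xi^t\Xi-\Omega.$$
With probability tending to one, $\|W\|_\infty\le Cr$ and $r\|\Xi\|_2\le C\rho$. We claim that also
$$|\operatorname{tr}(B\Omega B'W)|\le Cr\|B\|_F\|B'\|_F\quad\text{for all }B,B'\in\mathcal M_1.\tag{D.3}$$
This is a masked covariance bound in the spirit of Chen et al. (2012).

For $z\sim N_p(0,\Omega)$, define a positive semidefinite operator $\Gamma$ on $\mathcal M_1$ by $\langle B,\Gamma B'\rangle=z^tB\Omega B'z$. The form in (D.3) is the average of $n$ independent centered copies of $\Gamma$. The degree bound gives $\|\Gamma\|\le C\max_iz_i^2$. Summing over the $(i,j)$ with $i=j$ or $\{i,j\}\in Z_1$, we also have
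$$\mathbb E\|\Gamma B\|_F^2\le\sum_{(i,j)}\mathbb E\big[(\Omega Bz)_i^2z_j^2\big]\le C\|B\|_F^2.$$
Thus $\|\mathbb E\Gamma^2\|\le C$.

Truncate at $\max_iz_i^2\le C\log n$. With probability tending to one, this changes none of the $n$ copies, and it changes their mean by at most $1/n$. For independent centered symmetric $m\times m$ matrices with norms at most $R$ and $\|\sum_l\mathbb E\Gamma_l^2\|\le\sigma^2$, the matrix Bernstein inequality (Tropp, 2012) states that
$$\mathbb P\Big(\Big\|\sum_l\Gamma_l\Big\|\ge t\Big)\le2m\exp\Big\{-\frac{t^2/2}{\sigma^2+Rt/3}\Big\}.$$
Taking $m\le Cp$, $R\le C\log n$, $\sigma^2\le Cn$ and $t=Cnr$ proves (D.3).

*Part (ii).* For $y\in\mathcal B$, we have $\Xi_y=\Xi-\Xi Yy^{-1}$, and so
$$\|\Xi_y-\Xi\|_2\le C\rho.\tag{D.4}$$
The columns of $\Xi$ have bounded norms, and $\nabla\ell(y)=y^{-1}-\Xi_y^t\Xi_y$. This gives the first bound.

The second bound follows from the identity $Q(Y)=2\Omega Y\Omega Y\Omega-\Omega YW-WY\Omega$, from $\|Y\|_F\le\sqrt p\,r$, and from (D.3).

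For the third, pair the remainder with $B\in\mathcal M_1$ of unit Frobenius norm. The result is $\langle Y-E,\tilde B\rangle$, where
$$\tilde B=y^{-1}By^{-1}-\Omega B\Omega+\Omega Y\Omega B\Omega+\Omega B\Omega Y\Omega,\qquad\|\tilde B\|_F\le Cr^2.$$
These matrices depend on $O(p)$ parameters. By (D.2) with $k=p$,
$$|\langle Y-E,\tilde B\rangle|\le Cr^2(\sqrt p\,r+pr^2)+n^{-2}\le C\delta\rho.$$

*Part (iii).* We have
$$\nabla^2\ell(x)[B,B]=2\|\Xi_xBx^{-1/2}\|_F^2-\operatorname{tr}(x^{-1}Bx^{-1}B).$$
By (D.3), $\|\Xi B\Omega^{1/2}\|_F^2=(1+O(r))\|B\|_0^2$ for $B\in\mathcal M_1$. Choose $y\in\mathcal B$ with $\|x-y\|_F\le M\rho$. Then
$$\|\Xi_x-\Xi\|_2\le C\big(\|\Xi Y\|_2+\|\Xi(x-y)\|_F\big)\le C_M\rho,\qquad\|x^{-1}-\Omega\|_2\le C_M\rho.$$
So the Hessian equals $(1+O(\rho))\|B\|_0^2$. Polarization finishes this part.

*Part (iv).* Put $\Delta=\Sigma-y$. The identity $\Sigma^{-1}-y^{-1}+y^{-1}\Delta y^{-1}=y^{-1}\Delta\Sigma^{-1}\Delta y^{-1}$ gives
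$$\ell(\Sigma)-\ell(y)-\langle\nabla\ell(y),\Delta\rangle=\log|y^{-1}\Sigma|-\operatorname{tr}(y^{-1}\Delta)+\|\Xi_y\Delta\Sigma^{-1/2}\|_F^2.$$
If the last term is replaced by $\operatorname{tr}(y^{-1}\Delta\Sigma^{-1}\Delta)$, the right side becomes $\sum_i(\log\lambda_i+1/\lambda_i-1)$, where $\lambda_i$ are the eigenvalues of $y^{-1}\Sigma$. These lie in $[1/(2\tau^2),2\tau^2]$, so the sum is at least $c\|\Delta\|_F^2$.

Fix a small $\eta>0$. By (D.4),
$$\|\Xi_y\Delta\Sigma^{-1/2}\|_F^2\ge(1-\eta)\|\Xi\Delta\Sigma^{-1/2}\|_F^2-C\eta^{-1}\rho^2\|\Delta\|_F^2.$$
Also $\|y^{-1}-\Omega\|_2\le Cr$. It therefore suffices to show, with $C$ independent of $\eta$, that for large $n$
$$\|\Xi\Delta\Sigma^{-1/2}\|_F^2\ge\operatorname{tr}(\Omega\Delta\Sigma^{-1}\Delta)-C\eta\|\Delta\|_F^2-C_\eta k\log n/n.\tag{D.5}$$

We approximate the inverse by a polynomial, as in Demko et al. (1984). Choose a polynomial $\varphi$, of degree $K=K(\eta,\tau)$, with $1/t-\eta\le\varphi(t)\le1/t$ on $[1/(2\tau),2\tau]$. Since $\Xi^t\Xi$ is positive semidefinite, the left side of (D.5) is at least
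$$\langle\Xi^t\Xi,\Delta\varphi(\Sigma)\Delta\rangle\ge\operatorname{tr}(\Omega\Delta\Sigma^{-1}\Delta)-\tau_0\eta\|\Delta\|_F^2+\langle W,\Delta\varphi(\Sigma)\Delta\rangle.$$
Let $F=\Sigma-P_0\Sigma$ and $\Delta_0=P_0\Delta$. Write $\Delta\varphi(\Sigma)\Delta=B_0+B_1$, where $B_0=\Delta_0\varphi(P_0\Sigma)\Delta_0$.

The absolute row sums of $\varphi(P_0\Sigma)$ are at most $C_\eta$, and each column of $\Delta_0$ has at most $d+1$ nonzero entries. By the Cauchy–Schwarz inequality, the absolute entries of $B_0$ sum to at most $C_\eta\|\Delta\|_F^2$. Hence $|\langle W,B_0\rangle|\le C_\eta r\|\Delta\|_F^2$.

If $k=0$, then $B_1=0$. Otherwise, $B_1$ is a linear combination of products of at most $K+2$ factors from $\{F,\Delta_0,P_0\Sigma\}$, and each product contains $F$. It therefore depends only on $F$ and on the entries of $P_0\Sigma$ and $y$ within $Z_0$-distance $K+2$ of an endpoint of a false edge. Given the support of $F$, these are at most $C_\eta k$ numbers, and there are at most $p^{2k}$ supports to consider. Moreover, $\|B_1\|_F\le C_\eta\|\Delta\|_F$ and $\|B_1\|_2\le C_\eta$. Applying (D.2) to $\Omega B_1\Omega$ gives
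$$|\langle W,B_1\rangle|\le\eta\|\Delta\|_F^2+C_\eta k\log n/n.$$
This holds for all $k\ge1$ simultaneously with probability tending to one, because $\sum_{k\ge1}n^{-k}\to0$. This proves (D.5). ∎

**Proof of Lemma A.2.** The argument follows Maurey (1991) and Bobkov and Ledoux (2000). The Prékopa–Leindler inequality states that $\int\phi\ge(\int\phi_1)^s(\int\phi_2)^{1-s}$ for nonnegative measurable functions satisfying $\phi(sx+(1-s)y)\ge\phi_1(x)^s\phi_2(y)^{1-s}$ for all $x,y$.

The density $\phi$ of $\gamma$ satisfies
$$\phi(sx+(1-s)y)=\phi(x)^s\phi(y)^{1-s}\exp\{s(1-s)\tfrac n4\|x-y\|_0^2\}.$$
So we may take $\phi_1=e^u\phi$ and $\phi_2=1_{\mathcal A}e^{-sR/(1-s)}\phi$. Let $\bar R$ be the mean of $R$ under $\gamma(\cdot\mid\mathcal A)$. Two applications of Jensen's inequality give
$$\int e^u\,d\gamma\le\Big(\int_{\mathcal A}e^{-sR/(1-s)}d\gamma\Big)^{-(1-s)/s}\le\gamma(\mathcal A)^{-(1-s)/s}e^{\bar R}\le\gamma(\mathcal A)^{-1/s}\int_{\mathcal A}e^R\,d\gamma.\qquad∎$$

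## References

Arellano, M., Bonhomme, S., 2009. Robust priors in nonlinear panel data models. *Econometrica* 77.

Bennett, G., 1977. Schur multipliers. *Duke Mathematical Journal* 44.

Bobkov, S. G., Ledoux, M., 2000. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10.

Cai, T. T., Zhou, H. H., 2012. Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40.

Chen, R. Y., Gittens, A., Tropp, J. A., 2012. The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Information and Inference* 1.

De Bin, R., Sartori, N., Severini, T. A., 2015. Integrated likelihoods in models with stratum nuisance parameters. *Electronic Journal of Statistics* 9.

Demko, S., Moss, W. F., Smith, P. W., 1984. Decay rates for inverses of band matrices. *Mathematics of Computation* 43.

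Ghosh, M., Liu, R., 2011. Moment matching priors. *Sankhyā A* 73.

Katsevich, A., Katsevich, A., 2026. High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Khare, K., Rajaratnam, B., 2011. Wishart distributions for decomposable covariance graph models. *Annals of Statistics* 39.

Lee, K., Jo, S., Lee, J., 2021. The beta-mixture shrinkage prior for sparse covariances with posterior minimax rates. arXiv:2101.04351.

Lee, K., Jo, S., Lee, K., Lee, J., 2022. Scalable and optimal Bayesian inference for sparse covariance matrices via screened beta-mixture prior. arXiv:2206.12773.

Lee, K., Lee, J., 2021. Post-processed posteriors for sparse covariances and its application to global minimum variance portfolio. arXiv:2108.09462.

Lee, K., Lin, L., Dunson, D., 2018. Maximum pairwise Bayes factors for covariance structure testing. arXiv:1809.03105.

Maurey, B., 1991. Some deviation inequalities. *Geometric and Functional Analysis* 1.

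Neyman, J., Scott, E. L., 1948. Consistent estimates based on partially consistent observations. *Econometrica* 16.

Ransford, T., 1995. *Potential Theory in the Complex Plane.* Cambridge University Press.

Ravikumar, P., Wainwright, M. J., Raskutti, G., Yu, B., 2011. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* 5.

Rothman, A. J., Levina, E., Zhu, J., 2009. Generalized thresholding of large covariance matrices. *Journal of the American Statistical Association* 104.

Silva, R., Ghahramani, Z., 2009. The hidden life of latent variables: Bayesian learning with mixed graph models. *Journal of Machine Learning Research* 10.

Sung, B., Lee, J., 2021. Covariance structure estimation with Laplace approximation. arXiv:2111.02637.

Tropp, J. A., 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

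Vershynin, R., 2018. *High-Dimensional Probability.* Cambridge University Press.

Wang, H., 2015. Scaling it up: stochastic search structure learning in graphical models. *Bayesian Analysis* 10.

Zwiernik, P., Uhler, C., Richards, D., 2017. Maximum likelihood estimation for linear Gaussian covariance models. *Journal of the Royal Statistical Society, Series B* 79.
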